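# Dimension limits of the marginal Buckley–James filter in high-dimensional survival analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how many predictors can be screened by marginal Buckley–James regression. For normal predictors, normal errors and independent censoring, the worst-case uniform error of the $p$ marginal estimators is $\sqrt{\log p/n}+(\log p)^{3/2}/n$, up to powers of $\log n$, in the range where it tends to zero. With $\log p=n^a$, signals of size $n^{-\tau}$ are therefore screened correctly if $a<\min\{1-2\tau,\,2(1-\tau)/3\}$, and in the worst case are not if $a$ is larger. The lower bound uses a censoring time that grows with $n$, and it covers every zero-crossing of the estimating function. Capping the $m$ largest residuals divides the second term by $\sqrt m$. For a bounded predictor, normal errors and independent censoring, the worst-case probability of an error $\Delta\le1$ is $\exp\{-(n\Delta^2)^{2/3}\}$, up to logarithmic factors in the exponent, which rules out a Bernstein inequality. Finally, if a fraction $\pi$ of the subjects is censored at a common final time, the indices of independent normal noise predictors keep their usual size for $\log p$ below $\sqrt{n(1-\pi)/\pi}$. This threshold, including its constant, is exact when the survival curve ends in a plateau.

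## 1. Introduction

Forecasting a survival time from very many predictors usually starts with a screening step. For uncensored linear models with normal predictors, Fan and Lv (2008) showed that marginal correlations detect signals of size $n^{-\tau}$ when $\log p=n^a$ and $a<1-2\tau$. Sufficient conditions on $p$ have since been given for generalized linear models (Fan and Song 2010) and for censored responses (He, Wang and Hong 2013; Gorst-Rasmussen and Scheike 2013). For normal predictors, the last of these papers allows $a<(1-2\tau)/2$.

Yan et al. (2021) build the candidate models of their averaging procedure by ranking the marginal estimators of Buckley and James (1979). For bounded predictors, their Theorem 1 states that the $p$ estimation errors are all below $\eta t+\sqrt{2t}$ except with probability $p\exp(-nt)$, where $\eta$ is a moment constant. This gives the range $a<1-2\tau$ of Fan and Lv. Two questions follow. Is this the right probability bound? Does the range extend to normal predictors, which make up nearly all of the predictors in their simulations?

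Both questions turn on the largest residuals, where the Kaplan–Meier estimator rests on few subjects. The classical theory of Ritov (1990) and Lai and Ying (1991) modifies the estimating function in this region and keeps the dimension fixed. Yan et al. use a bound of Lai and Ying that requires a large risk set, but their filter has no such modification. Deviation results are available for the Kaplan–Meier curve (Dinwoodie 1993) and for inverse probability weighted means (Goldberg 2019). We know of no earlier matching upper and lower deviation bounds for the marginal Buckley–James estimator.

We make three contributions. First, for normal predictors, normal errors and independent censoring, we find the exact exponent of the admissible dimension. It is smaller than $1-2\tau$ whenever $\tau<1/4$, and we find how many residuals must be capped to restore $1-2\tau$. Second, for one bounded predictor and normal errors, we show that the worst-case deviation exponent is $(n\Delta^2)^{2/3}$ up to logarithms, rather than $n\Delta^2$. Third, for normal noise predictors and a survival curve that ends in a plateau, we locate the breakdown of the filter with its exact constant.

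Section 2 defines the estimator. Section 3 treats the dimension limit, Section 4 the deviation probabilities, and Section 5 the exact threshold. Section 6 concludes. The proofs are in the Appendix.

## 2. Models and Methods

Let $Y=X^\top\beta_0+\epsilon$ be the log survival time, where $X=(x_1,\dots,x_p)^\top$ has standardized components. Let $C\in(-\infty,\infty]$ be the log censoring time. We observe $n$ independent copies of $(Y^*,\delta,X)$, with $Y^*=Y\wedge C$ and $\delta=I(Y\le C)$. A subject with $\delta=1$ is a *failure*. Put $\mathcal D=\{j:\beta_{0j}\ne0\}$ and $\beta_j^\star=\mathrm{cov}(x_j,Y)$.

Fix one predictor and write $x_1,\dots,x_n$ for its observed values. For a slope $b$, let $e_i=Y_i^*-bx_i$. Call $b$ *regular* if no failure has the same residual as another subject. For continuous errors, all but finitely many $b$ are regular almost surely. At a regular $b$, the risk sets and the Kaplan–Meier curve are
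$$R_l=\{i:e_i\ge e_l\},\qquad \widehat S(t)=\prod_{l:\,e_l\le t}\big(1-1/|R_l|\big)^{\delta_l}.$$
Let $u$ be the $m$th largest residual, and define
$$\tilde e_i=e_i\wedge u+(1-\delta_i)I(e_i<u)\int_{e_i}^u\frac{\widehat S(t)}{\widehat S(e_i)}\,dt,\qquad \Psi(b)=\sum_{i=1}^n(x_i-\bar x)\,\tilde e_i. \tag{1}$$

For $m=1$, this is the Buckley–James function with its usual conventions: the predictor is centered, and the largest residual is treated as a failure. Yan et al. do not spell out these conventions in their definition, and we adopt them throughout. Taking $m>1$ is a simple version of the tail modifications of Ritov (1990) and Lai and Ying (1991).

The function $\Psi$ is piecewise linear with jumps. Following James and Smith (1984), we call $b$ a *zero-crossing* if $\Psi(b-)\Psi(b+)\le0$. One always exists, by Lemma 1. Fix a constant $A\ge2$ and put $\rho=A+1$. The index $\widehat\beta_j$ is any zero-crossing for the $j$th predictor, taken in $[-\rho,\rho]$ when that interval contains one. The filter retains
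$$\widehat{\mathcal D}=\{j:|\widehat\beta_j|\ge\gamma_n\}.$$
Our examples have no zero-crossing near the true value, so they do not depend on how the equation is solved.

All distributions may vary with $n$ unless we say otherwise. The letters $B$ and $c$ denote large and small positive constants, which may change between lines. Outside Theorem 4 and its proof, they depend only on $A$.

## 3. Dimension Limit of the Marginal Buckley–James Filter

### 3.1 Source of the instability

The following calculation is heuristic, and explains the constructions in the Appendix. Suppose that $k$ subjects are censored at the end of follow-up. Consider a noise predictor that has average $\mu$ over these subjects and takes the value $-M$ at one of them.

For a small $b>0$, that subject has the largest residual, at distance $bM$ beyond the end of follow-up. The Kaplan–Meier curve carries nearly all of the $k$ imputed residuals to this point. One observation thus adds about $bMk\mu$ to $\Psi(b)$, while the failures contribute about $-bn$. When $Mk\mu$ exceeds $n$, the function stops decreasing and the zero-crossing near the origin disappears.

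Among $p$ normal noise predictors, some have both $M^2$ and $k\mu^2$ of order $\log p$. The effect lasts until $b$ is roughly $\mu$, when enough failures have moved among the censored residuals to offset it. Solving $Mk\mu=n$ gives $\mu\approx(\log p)^{3/2}/n$.

### 3.2 Theoretical property

We use the following conditions.

- **(C1)** $X\sim N(0,\Sigma)$, where $\Sigma$ has unit diagonal and $\lambda_{\max}(\Sigma)\le n^A$. The error $\epsilon\sim N(0,\sigma^2)$ is independent of $X$, $\sigma\ge1/A$, and $\mathrm{var}(Y)\le A^2$.
- **(C2)** $C$ is independent of $(X,\epsilon)$, and $P(C\ge-A)\ge1/A$.

Under these conditions every marginal model is correctly specified, with slope $\beta_j^\star$. A failure of the filter cannot then be attributed to misspecification. Condition (C2) places no restriction on the upper tail of $C$.

**THEOREM 1.** *Suppose that (C1) and (C2) hold, that $1\le m\le n/\log^2n$, and that*
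$$a_n=(\log n)^{3/4}\sqrt{\frac{\log(np)}{n}}+\frac{(\log n)\{\log(np)\}^{3/2}}{n\sqrt m}\longrightarrow0.$$
*Then $P(\max_j|\widehat\beta_j-\beta_j^\star|\le Ba_n)\to1$.*

Apart from logarithms, the first term is the usual cost of $p$ comparisons. The second term dominates when $(\log p)^2$ exceeds $nm$, and the next theorem shows that it is then attained.

**THEOREM 2.** *Suppose that (C1) holds with $\Sigma=I$, $\mathrm{var}(Y)=1$ and $|\mathcal D|\le p/2$. Let $1\le m\le n/\log^2n$ and $(\log p)^2/(nm)\to\infty$. There is a nonrandom censoring time $C\equiv y_n$, with censoring rate tending to zero, such that with probability tending to one at least $\sqrt p$ inactive predictors satisfy*
$$|\widehat\beta_j|\ge\frac{c}{\log^2n}\min\Big\{1,\frac{(\log p)^{3/2}}{n\sqrt m}\Big\}.$$

**COROLLARY 1.** *Let $\log p\sim n^a$ and $m=\lceil n^\nu\rceil$, where $a>0$ and $0\le\nu<1$. For $0<\tau<1/2$, put*
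$$a^*=\min\Big\{1-2\tau,\ \frac{2-2\tau+\nu}{3}\Big\}.$$

*(i) Let $a<a^*$. Assume (C1), (C2) and $\min_{j\in\mathcal D}|\beta_j^\star|\ge n^{-\tau}$, and take $\gamma_n=n^{-\tau}/2$. With probability tending to one, $\mathcal D\subset\widehat{\mathcal D}$ and $|\widehat{\mathcal D}|\le16A^2n^{2\tau}\lambda_{\max}(\Sigma)$.*

*(ii) Let $a>a^*$. There are models satisfying (C1) and (C2), with $\Sigma=I$ and a single nonzero coefficient equal to $n^{-\tau}$, for which the following holds with probability tending to one: every threshold that retains the active predictor retains at least $\sqrt p$ predictors.*

The unmodified filter has $\nu=0$. It reaches the range of Fan and Lv exactly when $\tau\ge1/4$, and its exponent never exceeds $2/3$. For $\tau<1/4$, the full range is restored if and only if $\nu\ge1-4\tau$.

## 4. Deviation Probabilities for a Bounded Predictor

A bounded predictor cannot produce the extreme residual of Section 3.1, but one long survival time can.

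- **(C3)** $p=1$ and $Y=\beta x+\epsilon$, where $Ex=0$, $Ex^2=1$, $|x|\le A$ and $|\beta|\le A$. The error $\epsilon\sim N(0,\sigma^2)$ is independent of $x$, and $1/A\le\sigma\le A$.

**THEOREM 3.** *Let $m=1$, let $n$ be large, and let $(\log n)^{3/2}/\sqrt n\le\Delta\le1$.*

*(i) Under (C2) and (C3),*
$$P(|\widehat\beta-\beta|\ge\Delta)\le B\exp\{-c(n\Delta^2/\log n)^{2/3}\}.$$

*In the next two parts, $x$ is a symmetric random sign, $\beta=0$ and $\sigma=1$.*

*(ii) If $\Delta\le(\log n)^{-2}$, there is a censoring law satisfying (C2), depending on $n$ and $\Delta$, for which*
$$P(|\widehat\beta|\ge\Delta)\ge\exp\{-B(n\Delta^2\log n)^{2/3}\}.$$

*(iii) Let $C$ be independent of $(x,\epsilon)$, standard normal with probability $\pi$ and infinite otherwise. For each sufficiently small fixed $\pi>0$,*
$$P(|\widehat\beta|\ge1)\ge\exp(-Bn^{2/3}\log n).$$

Parts (ii) and (iii) together match part (i) over the whole range of $\Delta$, up to logarithms in the exponent. Part (iii) uses one fixed distribution with arbitrarily light censoring.

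Both examples satisfy the boundedness and moment condition of Yan et al. (2021) with $\eta=1$. Indeed, their linearized score at the true value equals $xE(\epsilon\mid Y^*,\delta)$ here, and its $q$th absolute moment is at most $E|\epsilon|^q\le q!/2$ for $q\ge2$. That condition therefore cannot yield the bound $\exp(-nt)$ for the estimator (1). Their theorem also carries a separation hypothesis on the linearized score, which we do not examine.

## 5. An Exact Threshold

The censoring time in Theorem 2 moves with $n$. If the error density may vanish on an interval, the filter breaks down at a fixed censoring time and a fixed censoring rate. In this section we condition on the responses, so no regression model is needed.

- **(C4)** All $k$ censored subjects have $Y_i^*=y_0$, the failure times are distinct and smaller than $y_0$, and $k/n\to\pi\in(0,1)$. The sample variance of the $Y_i^*$ is bounded. Given the responses, the $p$ predictors have independent $N(0,1)$ entries.

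**THEOREM 4.** *Assume (C4), $m=1$ and $\log p/\sqrt n\to\kappa\in[0,\infty]$. Put $\kappa^*=\sqrt{(1-\pi)/\pi}$.*

*(i) If $\kappa<\kappa^*$, then $\max_j|\widehat\beta_j|=O_p\{\sqrt{\log(np)/n}\}$.*

*(ii) Suppose that $\kappa>\kappa^*$ and that no failure lies in $(y_0-g,y_0)$, for a fixed $g>0$. For some $c>0$, with probability tending to one, at least $\exp(c\sqrt n)$ predictors have $|\widehat\beta_j|\ge g/(6\sqrt{\log n})$.*

With a plateau, the largest noise index thus jumps at $\kappa^*$ from $O_p(n^{-1/4})$ to at least a multiple of $(\log n)^{-1/2}$. Plateaus of this kind arise when a study has long-term survivors and no early dropout. The threshold need not be remote: for $n=200$ and $\pi=0.65$, the leading-order value $\exp(\kappa^*\sqrt n)$ is about $3\times10^4$.

## 6. Conclusions

Buckley–James imputation can pass one extreme residual on to many censored subjects. Under normal errors and independent censoring, this fixes both the dimension exponent for normal predictors and the deviation exponent for a bounded predictor. Under (C1) and (C2), capping about $(\log p)^2/n$ residuals removes the extra error, up to logarithms.

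Theorems 1–3 leave logarithmic gaps. Theorems 2 and 4 use unbounded predictors, so they do not contradict the range $a<1-2\tau$ for bounded ones. We have not studied covariate-dependent censoring or the weight selection that follows screening.

## Appendix

Adding a constant to all $Y_i^*$, or to all $x_i$, does not change $\Psi$. Replacing $x$ by $-x$ turns $\Psi(b)$ into $-\Psi(-b)$. We write $\varphi$ and $\bar\Phi$ for the standard normal density and survival function.

At a regular $b$, order the failures by residual. For a failure $l$, put
$$d_l=\frac1{|R_l|}\sum_{i\in R_l}x_i-x_l,\qquad\text{and let}\qquad V(t)=\sum_{l:\,e_l\le t}\delta_ld_l.$$
Let $Q\ge0$ be the largest sum of $d_l$ over a possibly empty run of consecutive failures. For $t<u$, define
$$w_i(t)=I(e_i>t)+(1-\delta_i)I(e_i\le t)\frac{\widehat S(t)}{\widehat S(e_i)},\qquad H(t)=\sum_i(x_i-\bar x)w_i(t).$$
The identities below are a finite-sample form of Ritov's (1990) representation of $\Psi$ as a weighted log-rank statistic.

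**LEMMA 1.** *For regular $b$ and $t<u$,*
$$\Psi(b)=\int_{-\infty}^uH(s)\,ds,\qquad H(t)=\sum_{l:\,e_l\le t}\delta_ld_l\frac{\widehat S(t)}{\widehat S(e_l)},\qquad\sum_iw_i(t)=n\widehat S(t).$$
*Moreover, $H(t)\le\widehat S(t)V(t)+\{1-\widehat S(t)\}Q\le Q$, and $\Psi$ has a zero-crossing.*

**Proof of Lemma 1.** The first identity follows from $\tilde e_i=u-\int_{-\infty}^u\{1-w_i(t)\}dt$.

The weights change only at failures. At failure $l$, the weight $w_l$ drops from one to zero, and the weights of the subjects already censored are multiplied by $1-1/|R_l|$. Hence
$$H(e_l)=(1-1/|R_l|)H(e_l-)+d_l,$$
which gives the second identity. The same recursion with $x_i-\bar x$ replaced by $1$ gives the third.

The coefficients $\widehat S(t)/\widehat S(e_l)$ increase with $e_l$ and lie in $[\widehat S(t),1]$. Summation by parts gives the inequality.

For large $b$, every $i\in R_l$ has $x_i\le x_l$, so $d_l\le0$ and $\Psi(b)\le0$. Likewise $\Psi(b)\ge0$ for large $-b$. A zero-crossing lies in between. ∎

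**LEMMA 2.** *Assume (C2) and (C3), except that $x$ may instead be standard normal. Let $r\ge\log n$, $\omega\ge1$, $1\le M\le n$ and $m\le n/\log^2n$. Put $\epsilon_{\max}=\max_i|\epsilon_i|$, and let $M_m$ be the $m$th largest $|x_i|$. Let $N=0$ if $\epsilon_{\max}\le\omega$, and $N=\#\{i:\epsilon_i>\omega-8AM\}$ otherwise.*

*For large $n$, the following holds outside an event of probability $Be^{-2r}+Be^{-cn}$. If $\max_i|x_i|\le M$ and $N\le cn$, then every regular $b\in(\beta,\rho+1]$ satisfies, with $\theta=b-\beta$,*
$$\Psi(b)\le-\frac{cn\theta}{\omega}+B(1+\epsilon_{\max}+\theta M_m)\Big(\frac{r\omega}{\theta}+MN+M\log n\Big).\tag{A.1}$$

**Proof of Lemma 2.** *Step 1: the center of the sample.* Put $t_0=-(\rho+3)A-3$, and consider a subject with $|x_i|\le A$ and $C_i\ge-A$. For all $|b|\le\rho+2$, it has $e_i>t_0+2$ if $Y_i\ge-A$. It is a failure with $e_i\le t_0$ if $Y_i\le t_0-(\rho+2)A$.

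The events $1/(4A)\le x\le A$ and $1/(4A)\le-x\le A$ each have probability at least $c$. By Hoeffding's inequality and a chi-square tail bound, there is $c_0>0$ such that, outside an event of probability $Be^{-cn}$, the following hold for all $|b|\le\rho+2$:

(a) at least $c_0n$ subjects with $x_i\ge c_0$, and at least $c_0n$ with $x_i\le-c_0$, have $e_i>t_0+2$;

(b) at least $c_0n$ failures have $e_i\le t_0$;

(c) $\sum_ix_i^2\le Bn$.

*Step 2: a fixed slope.* Condition on all $(x_i,C_i)$, with $\max_i|x_i|\le M$. Fix $b\in(\beta,\rho+2]$, so that $\theta\le4A$. On the residual scale, subject $i$ has hazard $h(t+\theta x_i)$, where $h$ is the hazard of $\epsilon$.

For the standard normal law, $(\log h)'(t)=h(t)-t$ is positive, decreasing and asymptotic to $1/t$. Hence $(\log h)'\ge c_1/\omega$ on $(-\infty,\omega]$, for some $0<c_1\le1/(4A)$. Put $\lambda=c_1\theta/\omega\le1$.

Call a failure at $t$ *tame* if $t+\theta x_i\le\omega$ for every $i$ at risk. If failure $l$ is not tame, some $i\in R_l$ has $\epsilon_i\ge e_l+\theta x_i>\omega$, and then $\epsilon_l=e_l+\theta x_l>\omega-8AM$. So at most $N$ failures are not tame.

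Given the past and the time $t$ of the next failure, the failing subject is drawn from the risk set $R$ with probabilities proportional to $h(t+\theta x_i)$. This is the partial likelihood argument of Cox (1975), which ter Schure et al. (2020) use to build exact test martingales. With $\bar x_R$ the average over $R$, let
$$\psi_R(s)=\log\Big\{|R|^{-1}\sum_{i\in R}e^{s(x_i-\bar x_R)}\Big\}.$$
This function is nonnegative and convex, and $\psi_R(0)=0$.

At a tame failure, $h(t+\theta x)e^{-\lambda x}$ is nondecreasing in $x$ over the risk set. The law of $x_l$ therefore stochastically dominates the law with weights proportional to $e^{\lambda x_i}$. Thus, conditionally,
$$Ee^{\lambda d_l/2}\le\exp\{\psi_R(\lambda/2)-\psi_R(\lambda)\}\le\exp\{-\psi_R(\lambda)/2\}.$$
By iterated conditioning and Markov's inequality, for each fixed range of failure ranks,
$$\sum_{l\text{ tame}}\{\lambda d_l+\psi_{R_l}(\lambda)\}\le28r\tag{A.2}$$
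except with probability $e^{-14r}$. There are at most $n^2\le e^{2r}$ such ranges.

By (a), the risk set of a failure with $e_l\le t_0$ contains at least $c_0n$ subjects with $|x_i-\bar x_{R_l}|\ge c_0$. Since $e^y-1-y\ge c\min(y^2,1)$, this gives $\psi_{R_l}(\lambda)\ge c\lambda^2$. Also $|d_l|\le2M$. If $N\le c_0n/2$, then (b) and (A.2) yield
$$Q\le28r/\lambda+2MN,\qquad V(t_0)\le-cn\lambda+28r/\lambda+2MN.\tag{A.3}$$

*Step 3: all slopes.* Let $\zeta=e^{-10r}$, and take the grid of points $\beta+\zeta,\beta+2\zeta,\dots$ up to $\rho+2$. Outside an event of probability $Be^{-2r}$, (A.2) holds for all ranges at all grid points.

At a grid point $b'$, call subject $i$ *crowded* if $Y_i-b'x_i$ is within $2\zeta M$ of some $C_l-b'x_l$, or of some $Y_l-b'x_l$ with $l<i$. Given $\epsilon_1,\dots,\epsilon_{i-1}$, this has probability at most $Bn\zeta M$. The probability that some grid point has two crowded subjects is therefore at most
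$$B\zeta^{-1}n^2(n\zeta M)^2\le Be^{-4r}.$$
We exclude this event.

Let $b\in(\beta,\rho+1]$ be regular, and let $b'\in[b,b+\zeta]$ be a grid point. The value of $\lambda$ at $b'$ is at least $c_1\theta/\omega$. Delete the crowded subject, if there is one. The remaining failures have the same order and the same risk sets at $b$ and at $b'$.

Deleting one subject changes each other $d_l$ by at most $2M/|R_l|$, and the sizes $|R_l|$ are distinct. It thus changes any sum of the $d_l$ by at most $BM\log n$. For $t\ge t_0+1$, the remaining failures with residual at most $t$ at $b$ form an initial run, which includes all those with residual at most $t_0$ at $b'$. Applying (A.3) at $b'$, we obtain at $b$
$$Q\le Q^*:=B(r\omega/\theta+MN+M\log n),\qquad V(t)\le-cn\theta/\omega+2Q^*\quad(t\ge t_0+1).$$

*Step 4: integration.* Lemma 1 gives $H\le Q^*$ for all $t<u$. On $[t_0+1,t_0+2]$, (a) and Lemma 1 give $\widehat S\ge c_0$, and so $H\le-cn\theta/\omega+3Q^*$ there. Also $t_0+2<u\le\epsilon_{\max}+\theta M_m$.

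Finally, let $B_1\ge-t_0$. A failure with $e_l\le-\epsilon_{\max}-B_1$ has $x_l=(\epsilon_l-e_l)/\theta\ge B_1/(4A)$. Its risk-set average is at most $(B/c_0)^{1/2}$, by (a) and (c). For a large constant $B_1$ it follows that $d_l\le0$, so $H\le0$ to the left of $-\epsilon_{\max}-B_1$. Integrating these bounds gives (A.1). ∎

**Proof of Theorem 1.** For each $j$, the marginal error $Y-\beta_j^\star x_j$ is normal and independent of $(x_j,C)$. Its standard deviation lies in $[1/A,A]$, and $|\beta_j^\star|\le A$. We apply Lemma 2 to every predictor with $r=\log(np)=o(n)$, $M=4\sqrt r$ and $\omega=B_2\sqrt{\log n}$. Note that
$$\sum_j(\beta_j^\star)^2=\|\Sigma\beta_0\|^2\le A^2\lambda_{\max}(\Sigma).\tag{A.4}$$
The normal tail bound and $e^{-y}\le2y^{-1}e^{-y/2}$ give
$$P(|\beta_j^\star x_j|>\omega/2)\le B(\beta_j^\star)^2\exp\{-\omega^2/(16A^2)\}.$$
For large $B_2$, summing over subjects and predictors shows that all marginal errors are bounded by $\omega$, with probability tending to one. Then $N=0$ for every predictor.

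With probability tending to one, all entries of the design are bounded by $M$. Since $P(M_m>s)\le(2ne^{-s^2/2})^m$, we may also assume that $M_m^2\le2\log(2n)+4r/m$ for every predictor. As $M\log n\le Br\omega/\theta$, (A.1) becomes
$$\Psi(b)\le-cn\theta/\omega+Br\omega^2/\theta+Br\omega\big(\omega+\sqrt{r/m}\big).$$
The right side is negative for $\theta\ge Ba_n$, because $\omega^3r/n=O(a_n^2)$. Replacing $x$ by $-x$ gives a positive lower bound on $[-\rho-1,\beta_j^\star-Ba_n]$. Hence $[-\rho,\rho]$ contains a zero-crossing, and each one there is within $Ba_n$ of $\beta_j^\star$. ∎

The next lemma is deterministic. Suppose that $\bar x=0$ and that all censored subjects have $Y_i^*=0$. Let $\mathcal O$ be a set of exceptional subjects, and suppose that the others have $|x_i|\le L$ and $Y_i^*\le0$. Among those others, let $\mathcal I$ be the censored subjects, and let $\mathcal N$ be the failures with $Y_l^*\ge-2\Delta L$. Put
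$$s_l=\min\big(\#\{i\in\mathcal I:x_i\le x_l\},\ \#\{i\in\mathcal I:x_i\ge x_l\}\big),\qquad\alpha=\sum_{l\in\mathcal N}\frac1{1+s_l}.$$

**LEMMA 3.** *Let $b$ be regular, with $|b|\le\Delta$ and $u>|b|L$. If no exceptional failure has residual below $u$, then*
$$\Psi(b)\ge u\Big(\sum_{\mathcal I}x_i-2\alpha\sum_{\mathcal I}|x_i|\Big)+\sum_{i\notin\mathcal O}x_iY_i^*-|b|\sum_ix_i^2-\sum_{\mathcal O}|x_i\tilde e_i|.$$

**Proof of Lemma 3.** A failure outside $\mathcal O$ has $e_l<u$, so $\tilde e_l=Y_l^*-bx_l$. This accounts for the two middle terms.

For $i\in\mathcal I$ we have $|e_i|\le|b|L$. A failure $l$ with $e_i<e_l<u$ therefore belongs to $\mathcal N$. Its risk set contains every $i'\in\mathcal I$ with $bx_{i'}\le bx_l$, so $|R_l|\ge1+s_l$. It follows that $\widehat S(t)/\widehat S(e_i)\ge1-\alpha$ on $[e_i,u)$. Thus $0\le u-\tilde e_i\le\alpha(u-e_i)\le2\alpha u$, which gives the first term. ∎

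We also use the Cauchy–Schwarz bound
$$P(\mathcal E)\ge P'(\mathcal E)^2\big/E(dP'/dP)^2\tag{A.5}$$
for a probability measure $P'\ll P$. Below, $\xi$ denotes the vector of values of a predictor before centering, and $x=\xi-\bar\xi$.

**Proof of Theorem 2.** Let $s=\min\{\log p,(n^2m)^{1/3}\}$. For small constants $c_2$ and $c_3$, put
$$M=\frac14\sqrt{\frac sm},\quad\mu=\frac{c_2s^{3/2}}{n\sqrt m},\quad k=\frac{s}{16\mu^2},\quad\Delta=\frac{c_3\mu}{\log^2n},\quad L=2\sqrt{\log n}.$$
The assumptions give $s^2/(nm)\to\infty$, $s/(m\log n)\to\infty$ and $s=o(n)$. Hence $k=o(n)$, $m=o(k)$, $M/L\to\infty$ and $k\ge s/16$.

Choose $y_n$ with $\bar\Phi(y_n)=k/n$. Then $y_n\to\infty$ and $y_n\le\sqrt{2\log n}$. The expected number of failures in $[y_n-2\Delta L,y_n]$ is at most
$$Bn\Delta L\,\varphi(y_n)\le Bk\Delta\log n,$$
and this bound tends to infinity. With probability tending to one, there are thus $(1+o(1))k$ censored subjects and $|\mathcal N|\le Bk\Delta\log n$. Condition on such responses, and subtract $y_n$ from them.

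An inactive predictor has $\xi\sim N(0,I_n)$. Let $\mathcal O$ consist of $2m$ censored subjects. Define a vector $\vartheta$ equal to $M$ on half of $\mathcal O$, to $-M$ on the other half, to $\mu$ on $\lfloor k/2\rfloor$ members of $\mathcal I$, and to zero elsewhere. Then $\|\vartheta\|^2\le s/4$. Let $P'=N(\vartheta,I_n)$.

Under $P'$ we have $\bar\xi=o_p(\mu)$, because $k=o(n)$ and $k\mu^2\to\infty$. With $P'$-probability tending to one, $|x_i|\le L$ outside $\mathcal O$, $x_i/\vartheta_i\in[1/2,2]$ on $\mathcal O$, and
$$\sum_{\mathcal I}x_i\ge k\mu/3,\qquad\sum_{\mathcal I}|x_i|\le2k,\qquad\sum_ix_i^2\le2n.$$

At least $k/3$ members of $\mathcal I$ are unshifted, and the rank of each $\xi_l$, $l\in\mathcal N$, relative to them is uniform. Hence
$$E'\alpha\le B|\mathcal N|(\log n)/k\le Bc_3\mu.$$
For small $c_3$, we have $\alpha\le\mu/48$ with $P'$-probability at least $0.9$.

The variable $\Psi_0=\sum_ix_iY_i^*=\sum_i\xi_i(Y_i^*-\bar Y^*)$ is normal with mean $-\bar Y^*\sum_i\vartheta_i>0$. It is positive with $P'$-probability at least $1/2$. The intersection $\mathcal E$ of all these events therefore has $P'(\mathcal E)\ge1/3$ for large $n$.

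On $\mathcal E$, let $b$ be regular with $0<|b|\le\Delta$. Then $|b|M/2\le u\le2|b|M$, and
$$\sum_{\mathcal O}|x_i\tilde e_i|\le8mM^2|b|\le n|b|.$$
Lemma 3 gives
$$\Psi(b)\ge\Psi_0+|b|(Mk\mu/8-3n).$$
Since $Mk\mu=n/(64c_2)$, the right side is at least $\Psi_0>0$ for small $c_2$. There is then no zero-crossing in $(-\Delta,\Delta)$.

By (A.5), $P(\mathcal E)\ge e^{-s/4}/9\ge p^{-1/4}/9$. Given the responses, these events are independent across the inactive predictors, of which there are at least $p/2$. By Chebyshev's inequality, at least $\sqrt p$ of them occur with probability tending to one. ∎

**Proof of Corollary 1.** In part (i), $a_n=o(n^{-\tau})$. By Theorem 1, with probability tending to one,
$$\mathcal D\subset\widehat{\mathcal D}\subset\{j:|\beta_j^\star|\ge n^{-\tau}/4\}.$$
The size bound follows from (A.4).

For part (ii), suppose first that $a\le1-2\tau$. Then $3a>2-2\tau+\nu\ge1+a+\nu$, so $2a>1+\nu$ and Theorem 2 applies. Its lower bound is of larger order than $n^{-\tau}$. By Theorem 1 with $p=1$, the index of the active predictor is at most $2n^{-\tau}$ in absolute value, with probability tending to one. This proves the claim in this case.

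If $a>1-2\tau$, a standard information bound suffices. Take $\Sigma=I$, $\sigma=1$ and no censoring. Let $P_0$ have $\beta_0=0$, and let $P_j$ have the single coefficient $n^{-\tau}$ at $j$. Let $\mathcal J$ be the set of $j$ for which fewer than $\sqrt p$ indices have absolute value at least $|\widehat\beta_j|$. Since $|\mathcal J|<\sqrt p$, some $j$ has $P_0(j\in\mathcal J)\le p^{-1/2}$. The Kullback–Leibler divergence of $P_j$ from $P_0$ is $n^{1-2\tau}/2$, so
$$P_j(j\in\mathcal J)\le\frac{n^{1-2\tau}/2+\log2}{\log\sqrt p}\longrightarrow0.\qquad∎$$

**Proof of Theorem 3.** (i) Apply Lemma 2 with $M=A$, $\omega=B_2\sqrt{\log n}$ and $r=c_4(n\Delta^2/\log n)^{2/3}$. For large $n$, $\log n\le r\le n^{2/3}$.

For large $B_2$, each error exceeds $\omega-8A^2$ with probability at most $n^{-2}$, so $P(N\ge r)\le n^{-r}$. Also $\epsilon_{\max}\le B\sqrt r$ except with probability $e^{-2r}$. Outside an event of probability $Be^{-2r}$, (A.1) thus gives
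$$\Psi(b)\le-cn\theta/\omega+Br^{3/2}\omega/\theta.$$
For small $c_4$, this is negative whenever $\theta\ge\Delta/2$. We conclude by symmetry, as in Theorem 1.

(ii) Put $\mu=\Delta\log n$, $z=3(n\Delta\mu)^{1/3}$ and $k=z^2/\mu^2$. Then $k\ge z^2\ge\log^2n$ and $k/n\le9(n\mu^2)^{-1/3}\to0$. Choose $y_n$ with $\bar\Phi(y_n)=k/n$. Let $C=y_n$ with probability $1-1/n$, and $C=\infty$ otherwise.

We use Lemma 3 with $\mathcal O=\{n\}$ and $L=2$, after subtracting $y_n$ from the responses. Require that $C_n=\infty$, that $Y_n-y_n\in[z,z+1]$, and that $C_i=y_n$ for $i<n$. This has probability at least $e^{-Bz^2}$. By the inequalities of Markov and Chebyshev, the following then hold with conditional probability at least $1/2$:
$$0.9k\le|\mathcal I|\le1.1k,\qquad|\mathcal N|\le Bk\Delta\sqrt{\log n},\qquad\sum_i(Y_i\wedge y_n)^2\le2n.$$
Condition on such responses.

Under $P'$, let the signs $\xi_i$ be independent, with mean $\mu$ on $\mathcal I$ and mean zero elsewhere. Again $\bar\xi=o_p(\mu)$. With $P'$-probability tending to one, $\sum_{\mathcal I}x_i\ge k\mu/2$ and each sign occurs at least $k/4$ times in $\mathcal I$. The latter gives $\alpha\le B\Delta\sqrt{\log n}=o(\mu)$.

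The sum $\sum_{i<n}x_iY_i^*$ has nonnegative mean and variance at most $2n$. It therefore exceeds $-n\Delta$ with $P'$-probability tending to one. For regular $|b|\le\Delta$ we have $u=e_n\ge z-1$, and $\sum_ix_i^2\le n$. Lemma 3 gives
$$\Psi(b)\ge u(k\mu/3-2)-2n\Delta\ge zk\mu/4-2n\Delta=(27/4-2)\,n\Delta>0.$$
Finally, $E(dP'/dP)^2=(1+\mu^2)^{|\mathcal I|}\le e^{2z^2}$. By (A.5), the total probability is at least $e^{-Bz^2}$, as claimed.

(iii) Here the signs $x_i$ are left uncentered. Put $k=\lceil n^{2/3}\rceil$, $L=2\sqrt{\log n}$ and $z=20n^{1/3}L$. Require that the first $k+1$ subjects have $x_i=1$, that the first $k$ are censored in $[L+3,L+4]$, and that subject $k+1$ fails in $[z,z+1]$. For large $n$, this has probability at least
$$\exp(-Bk\log n-Bz^2)\ge\exp(-Bn^{2/3}\log n).$$
Condition on this event, and call the other $n'=n-k-1$ subjects ordinary. With probability tending to one, they all have $|Y_i^*|\le L$, and $\bar x\le1/2$.

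For an ordinary censored subject $i$, let $\nu_i$ be one plus the number of ordinary subjects $l$ with $C_l=\infty$ and $Y_l>C_i+2$. For every $|b|\le1$, at least $\nu_i$ residuals exceed $e_i$. Since $E\{1+\mathrm{Bin}(n'-1,q)\}^{-1}\le1/(n'q)$,
$$E\sum_i\frac1{\nu_i}\le\frac{\pi}{1-\pi}\int\varphi(y)\frac{\bar\Phi(y)}{\bar\Phi(y+2)}\,dy\le B\pi.$$
For small $\pi$, the sum is at most $1/10$ with probability at least $1/2$.

On these events, let $|b|\le1$ be regular and let $L+5\le t<u$. List the ordinary subjects in increasing order of residual, breaking ties arbitrarily. The factors $1-1/(\text{number still at risk})$ over all of them multiply to $(k+1)/n$. Removing the factors of the censored subjects gives
$$n\widehat S(t)\le(k+1)\prod_i(1+1/\nu_i)\le\tfrac98(k+1).$$
The first $k+1$ subjects have $w_i(t)=1$. By Lemma 1, the other weights sum to at most $(k+1)/8$. Hence $H(t)\ge(k+1)/2-(k+1)/4\ge k/4$.

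Elsewhere $|H|\le2n$, and $H=0$ to the left of $-L-1$. Since $u\ge z-1$,
$$\Psi(b)\ge k(z-L-6)/4-2n(2L+6)>0$$
for large $n$. There is no zero-crossing in $(-1,1)$. ∎

**Proof of Theorem 4.** Take $y_0=0$ and center the predictor. Put
$$G=\sum_{\delta_i=0}x_i,\qquad J=\sum_{\delta_i=1}x_i^2,\qquad\Psi_0=\sum_ix_iY_i^*.$$
Then
$$\Psi(b)=\Psi_0-bJ+\sum_{\delta_i=0}x_i\tilde e_i.$$
Let $v$ be the unit vector in the direction of the centered indicators $1-\delta_i$. Its entries are $O(n^{-1/2})$. The variable $U=v^\top\xi$ is standard normal, and $G=U\sqrt{k(n-k)/n}$.

(i) Let $b>0$ be regular. For a censored subject, $e_i=-bx_i$ and
$$\tilde e_i=u-\int_{e_i}^u\{1-\widehat S(t)/\widehat S(e_i)\}\,dt.$$
This is nondecreasing in $e_i$, and hence nonincreasing in $x_i$. Chebyshev's sum inequality gives $\sum_{\delta_i=0}x_i\tilde e_i\le G\bar e$, where $\bar e$ is the average of these $\tilde e_i$.

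We have $-bG/k\le\bar e\le u\le b\max_i(-x_i)$. If $G\ge0$, this gives $G\bar e\le b\max_i(-x_iG)$. If $G<0$, then $G\bar e\le0$, and the same bound holds because $x$ is centered. Consequently,
$$\Psi(b)\le\Psi_0-b\big\{J-\max_i(-x_iG)\big\}.\tag{A.6}$$
By symmetry, the reverse inequality holds for $b<0$.

Now $-x_iU\le(U-x_i)^2/4$, and $U-x_i$ is centered normal with variance $2+o(1)$. Hence $P(-x_iU>y)\le2e^{-(1-o(1))y}$. Choose $\kappa'\in(\kappa,\kappa^*)$. A union bound over subjects and predictors shows that, with probability tending to one, every predictor satisfies
$$\max_i(-x_iG)\le\kappa'\sqrt{k(n-k)}=\{\kappa'/\kappa^*+o(1)\}(1-\pi)n.$$
Normal and chi-square tail bounds give $J=(1+o(1))(1-\pi)n$ and $|\Psi_0|\le B\sqrt{n\log(np)}$ for all predictors at once. The bracket in (A.6) is thus at least $cn$, and every zero-crossing has absolute value at most $B\sqrt{\log(np)/n}$.

(ii) Choose $\kappa'\in(\kappa^*,\kappa)$, and put $M^2=\kappa'\sqrt n$ and $L=2\sqrt{\log n}$. Suppose that subject 1 is censored. Let $P'=N(\vartheta,I_n)$ with $\vartheta=Mv-M(1,0,\dots,0)^\top$, so that $\|\vartheta\|^2=(2+o(1))M^2$. With $P'$-probability tending to one,
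$$x_1\sim-M,\qquad\max_{i>1}|x_i|\le L,\qquad U\sim M,\qquad J\sim(1-\pi)n,\qquad\Psi_0>0.$$
For the last statement, $\Psi_0$ has standard deviation $O(\sqrt n)$ and mean
$$M|\bar Y^*|\big\{\sqrt{nk/(n-k)}-1\big\}\ge cM\sqrt n.$$
On this event $|x_1|G>J$ for large $n$, because $\kappa'>\kappa^*$.

Let $b$ be regular with $0<|b|\le g/(3L)$. Every failure has residual at most $-2g/3$. Every censored subject other than subject 1 has residual at least $-g/3$, and is therefore imputed at $u$.

If $b>0$, then $u=e_1=b|x_1|$, and
$$\Psi(b)=\Psi_0+b(|x_1|G-J)\ge\Psi_0.$$
If $b<0$, then $u\ge0$ because $G>0$, and $x_1\tilde e_1\ge x_1u$. So $\Psi(b)\ge\Psi_0+uG\ge\Psi_0$. There is thus no zero-crossing with $|b|<g/(3L)$.

Under $P'$, $\log(dP'/dP)=\|\vartheta\|^2/2+O_p(\|\vartheta\|)=(1+o_p(1))M^2$. The event above therefore has probability at least $\exp\{-(\kappa'+o(1))\sqrt n\}$ under $P$. The predictors are independent and $\kappa'<\kappa$. Hence, with probability tending to one, it occurs for at least $\exp(c\sqrt n)$ of them. ∎
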